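\documentclass[10pt,onecolumn,conference,letterpaper]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ud}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Pb}{{\mathbb P}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\I}{{\mathcal I}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\Z}{{\mathcal Z}}

\title{\huge On the time it takes a thermodynamic ensemble\\
to turn information into power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information engines are usually analyzed for one particle that has a
potential to itself. We study $N$ non-interacting overdamped particles on a
flat torus that share one feedback-controlled potential of unrestricted
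strength. Each particle is monitored continuously by its own copy of a smooth,
nonlinear, noisy position sensor. We show that the total work that can be drawn
in a fixed time is bounded independently of $N$. In dimension two or more, the
maximal work in a cycle of duration $t$ is $N(Pt-\kappa k_BT\ln N)_+$, up to an
error $o(N(t+\ln N))$. Here $P$ is the maximal power of a single particle, and
$\kappa\ge1$ is determined by a single-particle problem without feedback. Thus
the ensemble has a sharp ignition time $\kappa k_BT\ln N/P$, after which it
delivers full power. To leading order, the work lost by sharing the potential
is $\kappa$ times the Gibbs term $k_BT\ln N!$, and $\kappa\to1$ as the sensor
becomes weak. On a circle, ignition does not occur at any time of order $\ln N$.
\end{abstract}

\section{Introduction}

Classical thermodynamics deals in extensive quantities: twice as much gas
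yields twice as much work. Gibbs noticed that statistical mechanics reproduces
this rule only if the term $\ln N!$, which counts the ways of labeling $N$
particles, is removed from the entropy \cite{gibbs,murashita}. An engine that
acts on all particles alike has no use for labels.

Maxwell's demon does keep track of individual particles. Its advantage is
quantified by the second law with feedback \cite{sagawa,parrondo}. In a cycle at
temperature $T$, the extracted work $-\mathcal W$ and the acquired information
$\I$ obey
\[
\boxed{-\mathcal W\le k_BT\,\I}
\]
Finite-time engines with linear dynamics were optimized in
\cite{bauer,sandberg}, and optimal transport \cite{aurell} has since provided
the least dissipation for prescribed feedback transitions \cite{kamijima}.
Taghvaei, Movilla Miangolarra, Fu, Chen and Georgiou \cite{source} combined
optimal transport with nonlinear filtering to sharpen the second law under
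continuous measurements. They asked for tight bounds, and for controls attaining
them, outside the linear Gaussian setting.

The working medium in \cite{source} is described as an ensemble. Without
feedback, it makes no difference whether this means repeated trials with one
particle or a gas of $N$ independent particles. With feedback it does. In
repeated trials each particle has a potential tailored to its own record,
whereas a gas has $N$ records and one potential. The information acquired is
still proportional to $N$, and the question is how much of it is power.

Sharing a potential is known to be costly in particular models. In the
collective flashing ratchet, the benefit of feedback fades as particles are
added \cite{cao}. Many-particle Szilard engines were studied in
\cite{horowitz,touzo}, and a quantum engine with a common wall in \cite{liu}.
The closest general result is due to Kolchinsky and Wolpert \cite{kw}. They
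showed that under symmetry and modularity constraints, only an accessible part
of the information in a measurement can be converted to work. Our use of the
entropy of the average posterior follows their idea. These works do not
determine the optimum over all potentials under continuous noisy observation,
where the controller can move the gas so as to make later measurements more
useful.

The present work determines this optimum to leading order. We consider
non-interacting overdamped particles on a torus of dimension $d\ge2$, each with
its own copy of a smooth nonconstant sensor, and we place no limit on the
strength of the potential. The maximal work in time $t$ is
\[
\boxed{G_N(t)=N\big(Pt-\kappa\,k_BT\ln N\big)_+ +o\big(N(t+\ln N)\big)}
\]
where $P$ and $\kappa\ge1$ are defined by single-particle variational problems.
A particle yields no work, to leading order, until the controller can tell from
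a position which record belongs to it. That takes $\ln N$ nats per particle,
which must be gathered effectively without feedback and cannot be recovered as
work. Afterwards, one potential does as well as $N$ separate ones.

Two ideas come from information theory. The upper bound uses a closed-loop form
of the second-moment argument for soft covering \cite{wyner,hanverdu}, and the
optimal engine identifies particles by threshold decoding \cite{shannon}. The
main new steps are pathwise bounds on information minus dissipation, and a
proof that a particle which has not been identified is effectively in open
loop.

Section \ref{sec:pre} collects facts about transport and time reversal.
Section \ref{sec:model} describes the engine and states the main theorem.
Section \ref{sec:single} proves the pathwise bounds for one particle, and
Section \ref{sec:upper} derives the second law for the ensemble.
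Section \ref{sec:lower} constructs an engine that attains it.
Section \ref{sec:special} treats weak sensors and the circle, and
Section \ref{sec:end} lists open questions.

\section{Preliminaries on transport and time reversal}\label{sec:pre}

We choose units in which $k_BT$ and the friction coefficient equal one, and the
state space is $\T^d=\mathbb R^d/\mathbb Z^d$. The letter $C$ denotes constants
that depend only on $d$, the sensor, and the parameter $\lambda$ introduced
below. The letter $\zeta$ denotes a random variable with $\E e^{\zeta}\le1$,
possibly a different one at each occurrence. Thus $\E\zeta_+\le1$ and
$\E\zeta_+^2\le2$.

A {\em protocol} on $[0,\tau]$ consists of a smooth positive initial density
$\rho_0$ and a deterministic potential $U(t,x)$. The potential is smooth on each
of finitely many closed time intervals and may jump between them. Let $\Q$ be
the law of
\[
\ud X_t=-\nabla U(t,X_t)\,\ud t+\sqrt2\,\ud B_t,\qquad X_0\sim\rho_0 .
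\]
Its density satisfies $\partial_t\rho=-\nabla\cdot(\rho v)$, with
$v=-\nabla U-\nabla\ln\rho$. Define the absorbed heat, the pathwise action, the
mean action, and the free energy by
\[
q=\int_0^\tau\nabla U\circ\ud X,\qquad a=\int_0^\tau|v(t,X_t)|^2\ud t,\qquad
\A=\E a,\qquad \F(\rho)=\int\rho\ln\rho\ge0 .
\]

By time reversal \cite{hp},
$\ud X=(v-\nabla\ln\rho)\ud t+\sqrt2\,\ud\bar B$, where $\bar B$ is a backward
Brownian motion independent of $X_\tau$. Averaging the forward and backward
equations, as in \cite{lz}, gives
\begin{equation}\label{eq:fb}
X_t-X_s=\int_s^t v\,\ud r+\tfrac1{\sqrt2}\big(B_t-B_s+\bar B_t-\bar B_s\big).
\end{equation}
The entropy production $\Sigma:=-q-\ln\rho_\tau(X_\tau)+\ln\rho_0(X_0)$ is
\begin{equation}\label{eq:sigma}
\Sigma=\int v\circ\ud X+\int(\nabla\cdot v+v\cdot\nabla\ln\rho)\,\ud t
=a+\sqrt2\int v\cdot\ud\bar B ,
\end{equation}
with a backward It\^o integral; compare \cite{kst}. Taking the mean, and using
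backward exponential martingales, we get for $0<\epsilon\le1$
\begin{equation}\label{eq:ft}
\E q=\F(\rho_0)-\F(\rho_\tau)-\A,\qquad \E[e^{-\Sigma}|X_\tau]=1,\qquad
-\Sigma=-(1-\epsilon)a+\zeta/\epsilon .
\end{equation}

A smooth positive path of densities with velocity $\nabla\psi$ is generated by
$U=-\psi-\ln\rho$. We use two such paths, in either direction of time. Let $g_s$
be the heat kernel, of variance $2s$ per coordinate.
\begin{itemize}
\item[(a)] For a probability measure $\nu$, the path $\nu*g_{s+t^2}$,
$0\le t\le\delta$, has action at most $2d\delta$. Indeed, the Fisher
information of $\nu*g_r$ is at most $d/(2r)$.
\item[(b)] Linear interpolation in time $\delta$ between smooth densities
$p,p'\ge m>0$ has action at most $C\|p-p'\|_2^2/(m\delta)$. This follows by
solving the continuity equation for $\psi$ and applying the Poincar\'e
inequality.
\end{itemize}
Combining them, {\em every smooth positive density can be steered to or from
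the uniform one in time $2$, with action at most $C$.}

\section{Stochastic thermodynamic model}\label{sec:model}

The particles and their records obey
\begin{equation}\label{eq:model}
\ud X^i_t=-\nabla U(t,X^i_t)\,\ud t+\sqrt2\,\ud B^i_t,\qquad
\ud Z^i_t=h(X^i_t)\,\ud t+\ud V^i_t,\qquad i=1,\dots,N .
\end{equation}
The initial positions are uniform, and they and the Brownian motions $B^i,V^i$
are all independent. The sensor $h$ is a smooth nonconstant function on $\T^d$
with values in a Euclidean space, and it absorbs the noise level. Put
$c=\max|h(x)-h(y)|$. After subtracting a constant, $|h|\le c$. Let $\Z_t$ be
generated by all records up to time $t$.

A {\em policy} has a finite time grid. At each grid time it chooses the
potential for the next interval, as a measurable function of all past records.
Each spatial derivative of $U$ is bounded by a deterministic constant, which may
depend on the policy and hence on $N$. The potential is zero at the beginning
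and end of the cycle, with jumps allowed. As in \cite{source}, the work supplied
is $\sum_i\int\partial_tU(t,X^i_t)\,\ud t$, and the operation of the sensors is
not charged. By the first law, the work extracted is $\sum_iq^i$. We define
\[
G_N(t):=\sup_{\rm policies}\ \sum_{i=1}^N\E\,q^i_t .
\]
This quantity is nonnegative and nondecreasing in $t$.

Continuously updated feedback with the same bounds on derivatives gives the
same supremum. Indeed, the mean work is
$\sum_i\int\E[\Delta U-|\nabla U|^2](t,X^i_t)\,\ud t$, and by Girsanov's theorem
this converges when $U$ is approximated by delayed time averages.

\subsection{Filtering}

We use the following standard facts \cite{bain}. The conditional density
$\pi^i_t$ of $X^i_t$ given $\Z_t$ is smooth and positive in space. It solves
\begin{equation}\label{eq:ks}
\ud\pi^i=-\nabla\cdot(\pi^iv^i)\,\ud t
+\pi^i(h-\hat h^i)\cdot(\ud Z^i-\hat h^i\ud t),
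\qquad v^i=-\nabla U-\nabla\ln\pi^i ,
\end{equation}
where $\hat h^i=\int h\pi^i$. The innovations $Z^i-\int\hat h^i\ud t$ are
independent Brownian motions.

Consider a block of time, which we shift to $[0,\tau]$. Let $\Q^i$ be the path
law under the {\em realized} potential, started from $\pi^i_0$. Given $\Z_\tau$,
the path of particle $i$ has law $\Lambda^i(x)\Q^i(\ud x)$, where
\begin{equation}\label{eq:bayes}
\Lambda^i(x)=\frac{p(Z^i|x)}{p^i},\qquad
p(z|x)=e^{\int h(x)\cdot\ud z-\frac12\int|h(x)|^2\ud t},\qquad
p^i=e^{\int\hat h^i\cdot\ud Z^i-\frac12\int|\hat h^i|^2\ud t}.
\end{equation}
Along the true path,
\begin{equation}\label{eq:loglam}
\ln\Lambda^i(X^i)=\tfrac12\int|h(X^i)-\hat h^i|^2\ud t
+\int(h(X^i)-\hat h^i)\cdot\ud V^i ,
\end{equation}
which has $L^2$ norm at most $C\tau$ when $\tau\ge1$.

\subsection{Two rates for a single particle}

A {\em code} of length $t$ consists of a random message $\omega$ and an
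absolutely continuous path $\xi_s=\xi_s(\omega,Z_{[0,s]})$ in $\T^d$. The record
is $\ud Z=h(\xi)\ud s+\ud V$, with $V$ independent of $\omega$. We construct it
by Girsanov's theorem from a reference measure under which $Z$ is a Brownian
motion independent of $\omega$. By \cite{kzz},
\begin{equation}\label{eq:duncan}
I(\omega;Z)=\tfrac12\E\int_0^t|h(\xi_s)-\hat h^\xi_s|^2\ud s,\qquad
\hat h^\xi_s:=\E[h(\xi_s)|Z_{[0,s]}].
\end{equation}
The {\em value} of the code is $I(\omega;Z)-\E\int|\dot\xi|^2\ud s$. Let
$\Gamma(t)$ be the supremum of the values.

Conditioning on the past record shows that $\Gamma$ is subadditive. Also, codes
with independent messages can be joined by segments of unit duration and cost
at most $d$. Hence
\begin{equation}\label{eq:P}
P:=\lim_{t\to\infty}\Gamma(t)/t\quad\text{exists, and}\quad
Pt\le\Gamma(t)\le Pt+C .
\end{equation}

The second rate involves no feedback. For a protocol on $[0,t]$, let
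$\I=I(X_t;Z_{[0,t]})$ be the information that the record carries about the
final position. For $\lambda\ge0$ define
\begin{equation}\label{eq:P0}
\Gamma_0(\lambda,t):=\sup_{\rm protocols}(\lambda\I-\A),\qquad
P_0(\lambda):=\lim_{t\to\infty}\Gamma_0(\lambda,t)/t .
\end{equation}
The limit exists by subadditivity, because the Markov property gives
\[
I(X_{s+t};Z_{[0,s+t]})\le I(X_s;Z_{[0,s]})+I(X_{s+t};(Z-Z_s)_{[s,s+t]}).
\]
The function $P_0$ is convex and nondecreasing, with
$0\le P_0(\lambda)\le\lambda c^2/2$.

\subsection{Maximal work}

\begin{theorem}\label{thm:main}
Consider the engine \eqref{eq:model} with a smooth nonconstant sensor.
\begin{itemize}
\item[(i)] For all $d$, $N$ and $t$,
\[
G_N(t)\le N\ln\Big(1+\frac{e^{c^2t}-1}{N}\Big)\le e^{c^2t}-1 .
\]
\item[(ii)] If $d\ge2$, then $P>0$, and the equation $P_0(\kappa)=P$ has a
unique solution, which satisfies $\kappa\ge1$. As $t+\ln N\to\infty$,
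\begin{equation}\label{eq:main}
\boxed{G_N(t)=N\,(Pt-\kappa\ln N)_+ +o\big(N(t+\ln N)\big)}
\end{equation}
\item[(iii)] If $d=1$, then for every $\theta>0$,
$G_N(\theta\ln N)=o(N\ln N)$ as $N\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $d\ge2$. Taking $N=1$ in \eqref{eq:main} identifies $P$ as the maximal power
of one particle. For fixed $N$, the long-run power is $NP$. For large $N$,
\[
\frac{G_N(\theta\ln N)}{N\ln N}\longrightarrow(P\theta-\kappa)_+ ,
\]
so ignition occurs at time $(\kappa/P)\ln N$. The limits of large size and long
time therefore do not commute. Another consequence is that $\sup_NG_N(t)$ grows
exponentially in $t$, at a rate between $P/\kappa$ and $c^2$.
\end{remark}

\begin{remark}
The constant $\kappa$ is the price of a nat of identification. Suppose a
protocol locates the particle at $r$ nats per unit time while dissipating at
rate $\alpha$. Gathering $\ln N$ nats then costs $(\alpha/r)\ln N$ in
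dissipation and $(P/r)\ln N$ in forgone output. The equation $P_0(\kappa)=P$
says that $\kappa$ is the least value of $(\alpha+P)/r$.
\end{remark}

\section{Single particle}\label{sec:single}

The rates $P_0$ and $P$ are defined through averages. A shared potential could
favor the particles that happen to do better than average, so we need bounds
along individual trajectories.

\subsection{Without feedback}

For a protocol on $[0,t]$, let $p(z|X_t)$ and $p(z)$ be the conditional and
unconditional densities of the record with respect to Wiener measure. Put
\[
S:=\ln\frac{p(Z|X_t)}{p(Z)},\qquad\text{so that }\ \E S=\I .
\]
We have $\E e^{-S}=1$ and $S=\ln\Lambda(X)+\zeta$. Therefore $\|S\|_2\le Ct$ for
$t\ge1$.

\begin{proposition}\label{prop:open}
For each $\lambda\ge0$, uniformly over protocols on $[0,t]$,
\[
\boxed{\E\big(\lambda S-a-P_0(\lambda)t\big)_+=o(t)\quad\text{as }t\to\infty}
\]
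\end{proposition}

\begin{proof}
{\em Step 1: one block.} For a protocol on $[0,\tau]$, $\tau\ge1$, put
$R=\lambda S-\min(a,\tau^2)-\Gamma_0(\lambda,\tau)$. We claim that
\begin{equation}\label{eq:openblock}
\E\big(\E[R|X_\tau]\big)_+\le C\sqrt\tau .
\end{equation}
By approximation, it suffices to bound $\E[\phi(X_\tau)R]$ for smooth
$0<\phi\le1$. Let $\bar a=\E[\phi(X_\tau)\min(a,\tau^2)]$. We may assume
$\bar a\le C\tau$, since otherwise $\E[\phi(X_\tau) R]\le0$.

Define $\Q'=m^{-1}\phi(X_\tau)e^{-a/\tau^2}\Q$, with $m\le\E\phi(X_\tau)$ the
normalizing constant. Its relative entropy with respect to $\Q$ is at most
$\ln(1/m)$. Let $a_t$ be the action up to time $t$, and put
\[
\alpha_t(x)=\E[e^{-a_t/\tau^2}|X_t=x],\qquad
\beta_t(x)=\E[\phi(X_\tau)e^{-(a-a_t)/\tau^2}|X_t=x].
\]
Then $\Q'$ is the law of a protocol, with potential $U-2\ln\beta$, density
$\rho\alpha\beta/m$, and velocity $v+\nabla\ln\beta-\nabla\ln\alpha$.

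Girsanov's formula, applied forward and backward in time, bounds each of
$\E'\int|\nabla\ln\beta|^2$ and $\E'\int|\nabla\ln\alpha|^2$ by $\ln(1/m)$. Since
$ae^{-a/\tau^2}\le\min(a,\tau^2)$, the action of the new protocol satisfies
\[
m\A'\le\Big(\sqrt{\bar a}+2\sqrt{m\ln(1/m)}\Big)^2\le\bar a+C\sqrt\tau .
\]
Its information satisfies
\[
\E'S=\I'+\E'\ln\frac{p(Z|X_\tau)}{p'(Z|X_\tau)}+\E'\ln\frac{p'(Z)}{p(Z)}
\le\I'+\ln\frac1m .
\]
Finally, by Cauchy--Schwarz,
$\E[\phi(X_\tau) S]-m\E'S\le\|S\|_2\sqrt{\bar a}/\tau\le C\sqrt\tau$. Thus
\[
\lambda\E[\phi(X_\tau) S]-\bar a\le m(\lambda\I'-\A')+C\sqrt\tau
\le\E\phi(X_\tau)\,\Gamma_0(\lambda,\tau)+C\sqrt\tau ,
\]
which proves \eqref{eq:openblock}.

{\em Step 2: many blocks.} Divide $[0,t]$ into $n$ blocks of length $\tau$. Let
$z_k$ be the record increments in block $k$, and let $S_k,R_k$ be the
corresponding quantities. Then
\[
S-\sum_kS_k=\ln\prod_k\frac{p(z_k|z_{k+1},\dots,z_n,X_t)}{p(z_k|X_{k\tau})}
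+\ln\frac{\prod_kp(z_k)}{p(z_1,\dots,z_n)}=\zeta+\zeta .
\]
For the first term, given everything after time $k\tau$, the density of $z_k$ is
$p(\cdot|X_{k\tau})$. So the product is a backward martingale of mean one.

For the same reason, the variables $R_k-\E[R_k|X_{k\tau}]$ are backward
martingale differences. Their $L^2$ norms are at most $C\tau^2$. Consequently,
\[
\E\big(\lambda S-a-n\Gamma_0(\lambda,\tau)\big)_+
\le2\lambda+Cn\sqrt\tau+C\tau^2\sqrt n .
\]
Choose $n$ so that $\tau$ is of order $t^{1/4}$.
\end{proof}

\subsection{With feedback}

Fix a policy for \eqref{eq:model}, a particle $i$, and $\tau\ge1$. Define
\[
F_k:=q^i_{k\tau}+\ln\pi^i_{k\tau}(X^i_{k\tau}).
\]

\begin{proposition}\label{prop:fb}
For every $N$, every policy, and every smooth positive initial density,
\[
\boxed{\E\max_{0\le j\le l\le n}\big[F_l-F_j-P(l-j)\tau\big]
\le Cn\sqrt\tau+C\tau^2\sqrt n}
\]
\end{proposition}

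\begin{remark}\label{rem:P01}
For a protocol, \eqref{eq:ft} gives $\E[F_n-F_0]=\I-\A$. Hence $P_0(1)\le P$.
\end{remark}

\begin{proof}
Condition on the initial positions and noises of all other particles. What
remains is a policy for one particle, and by \eqref{eq:bayes} its filter is
still $\pi^i$. We drop the index $i$. Consider one block, conditionally on the
earlier record. In this proof $v$ is the filter velocity in \eqref{eq:ks}, and
$a_t=\int_0^t|v(s,X_s)|^2\ud s$, with $a=a_\tau$.

{\em Step 1: entropy balance.} The ratio of two solutions of the unnormalized
filtering equation satisfies $\partial_t\phi=\mathcal L\phi$, where
\[
\mathcal L=\Delta+(\nabla U+2\nabla\ln\pi)\cdot\nabla .
\]
Thus, given the record, the reversed path is a diffusion with generator
$\mathcal L$ (see also \cite{ar}). Apply the It\^o--Wentzell formula to
$\ln\pi_t(X_t)$. The measurement term in \eqref{eq:ks} contributes
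$\ln\Lambda(X)$, and the remaining terms are those of \eqref{eq:sigma} with $\pi$
in place of $\rho$. As in \eqref{eq:ft}, the increment of $F$ is therefore
\begin{equation}\label{eq:dF}
\Delta F=\ln\Lambda(X)-(1-\epsilon)a+\zeta/\epsilon,\qquad0<\epsilon\le1 .
\end{equation}

{\em Step 2: a code built from the filter.} Let
$R=\ln\Lambda(X)-\min(a,\tau^2)-P\tau$. We claim that
\begin{equation}\label{eq:fbblock}
\E\big(\E[R|X_0]\big)_+\le C\sqrt\tau .
\end{equation}
Take a smooth $0<\phi_0\le1$, and write $\chi=\phi_0(X_0)$ and
$\bar a=\E[\chi\min(a,\tau^2)]$. It suffices to bound $\E[\chi R]$, and we may
assume $\bar a\le c^2\tau$. Put
\[
\phi_t(x)=\E[\chi e^{-a_t/\tau^2}\,|\,\Z_t,X_t=x],\qquad\psi=\phi^{1+1/\tau}.
\]
Then $\partial_t\phi=\mathcal L\phi-|v|^2\phi/\tau^2$. Hence
$\partial_t\psi=\mathcal L\psi-k\psi$, with
\[
k=\Big(1+\frac1\tau\Big)
\Big(\frac{|v|^2}{\tau^2}+\frac{|\nabla\ln\phi|^2}{\tau}\Big).
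\]
It follows that $\pi\psi$ solves \eqref{eq:ks}, with the same $\hat h$, with
velocity $\tilde v=v-\nabla\ln\psi$, and with killing at rate $k$.

Define a code as follows. Draw $\xi_0$ from $\pi_0\psi_0/m$, where
$m=\int\pi_0\psi_0\le\E\chi$. Move it with velocity $\tilde v$ until it is killed
at rate $k$, and then hold it still. The message consists of $\xi_0$ and the
exponential clock that triggers the killing. The fields $\tilde v$ and $k$ are
the same functionals of the record as above.

Under the reference measure, the unnormalized conditional density of the
surviving $\xi_t$ solves
\[
\ud\varrho=-[\nabla\cdot(\varrho\tilde v)+k\varrho]\,\ud t+\varrho\,h\cdot\ud Z .
\]
So does $\pi\psi/m$ multiplied by the likelihood of the record. The solution is
unique by the method of characteristics. Therefore, for nonnegative $\varphi$,
\begin{equation}\label{eq:same}
m\,\E_{\rm code}[\varphi(\xi_t,Z_{[0,t]});\ \text{alive at }t]
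=\E[\varphi(X_t,Z_{[0,t]})\psi_t(X_t)].
\end{equation}

Since $0\le\phi-\psi\le1/\tau$, we have
\begin{equation}\label{eq:lost}
\E\chi-\E\psi_t(X_t)\le\bar a/\tau^2+1/\tau\le C/\tau .
\end{equation}
By \eqref{eq:same}, this also bounds the killed mass $\E\int\psi k\,\ud t$. Hence
$\E\int\psi|\nabla\ln\psi|^2\ud t\le C$. Moreover,
\[
\E\int\phi|v|^2\ud t=\tau^2\E[\chi(1-e^{-a/\tau^2})]\le\bar a .
\]
The cost of the code thus satisfies
\[
m\,\E_{\rm code}\int|\dot\xi|^2\ud t=\E\int\psi|\tilde v|^2\ud t
\le\bar a+C\sqrt\tau .
\]

For its information, let $p^\xi(z)$ and $p(z)$ be the densities of the record
under the code and under the policy. We have
$\ln\Lambda(X)=\ln[p(Z|X)/p^\xi(Z)]+\zeta$, and so
\[
\E[\chi\ln\Lambda(X)]\le\tfrac12\E\Big[\chi\int|h(X)-\hat h^\xi|^2\ud t\Big]+1
\le\tfrac12\E\int\psi\,|h(X)-\hat h^\xi|^2\ud t+C\le m\,I(\omega;Z)+C .
\]
The second inequality uses \eqref{eq:lost} and
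$\psi_t(X_t)\le\E[\chi|\Z_t,X_t]$. The third uses \eqref{eq:same} and
\eqref{eq:duncan}. We conclude that
$\E[\chi\ln\Lambda(X)]-\bar a\le m\Gamma(\tau)+C\sqrt\tau$. With \eqref{eq:P},
this proves \eqref{eq:fbblock}.

{\em Step 3: many blocks.} Take $\epsilon=\tau^{-1/2}$ in \eqref{eq:dF}. In block
$k$ we obtain
\[
\Delta F_k-P\tau\le(1-\epsilon)R_k+e_k,\qquad e_k\ge0,\quad\E e_k\le C\sqrt\tau .
\]
Given the past record, the conditional mean of $R_k$ depends on the past path
only through its current position. So \eqref{eq:fbblock} bounds its positive
part. The centered $R_k$ are martingale differences of $L^2$ norm at most
$C\tau^2$, and Doob's inequality completes the proof.
\end{proof}

\section{Second law for the ensemble}\label{sec:upper}

\begin{proposition}\label{prop:upper}
Let $d\ge1$ and $\lambda\ge0$, with $P_0(\lambda)\le P$. As $t+\ln N\to\infty$,
\[
\boxed{G_N(t)\le N(Pt-\lambda\ln N)_++o\big(N(t+\ln N)\big)}
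\]
\end{proposition}

Let $J$ be a uniform index, independent of everything else. We call $X=X^J$ the
{\em tagged particle}, and write $q=q^J$. Given the records, its density is
$\bar\pi=N^{-1}\sum_i\pi^i$. Define
\[
f:=q+\ln\bar\pi(X),\qquad\ell:=\ln\frac{\pi^J(X)}{\bar\pi(X)}\le\ln N .
\]
Both vanish at time zero, and $f+\ell$ is the quantity $F$ of
Proposition~\ref{prop:fb}. Since $\F(\bar\pi)\ge0$, the mean work per particle is
at most the final value of $\E f$. The variable $\ell$ measures how well the
position identifies the label.

\subsection{Comparison with an unobserved particle}

Consider a block $[0,\tau]$, and put $w_i=\pi^i_0/(N\bar\pi_0)$. Introduce a
{\em ghost} particle $x$. It starts from $\bar\pi_0$, moves in the realized
potential with independent thermal noise, and is not observed. Given $\Z_\tau$,
its law $\Q$ is that of a protocol. Below, $\rho$, $a$ and $\Sigma$ refer to this
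protocol, and $\Q_y$ is $\Q$ conditioned on $x_\tau=y$.

By \eqref{eq:bayes}, the conditional law of $(J,X)$ given $\Z_\tau$ is
\begin{equation}\label{eq:tag}
w_i(x_0)\,\Lambda^i(x)\,\Q(\ud x).
\end{equation}
In particular, the conditional law of $X$ is $\bar\Lambda\Q$, where
$\bar\Lambda=\sum_iw_i\Lambda^i$.

The innovations remain independent Brownian motions when the ghost is added to
the filtration, and $\Lambda^i(x)$ is an exponential martingale driven by the
$i$th innovation. Let $V^{i,x}=Z^i-\int h(x)\ud t$. For $i\ne j$, Girsanov's
theorem shows that $V^{i,x}$ and $V^{j,x}$ are independent Brownian motions
under the measure weighted by $\Lambda^i(x)\Lambda^j(x)$.

Let $V'$ be a Brownian motion independent of everything else, and let
$0\le\varphi\le1$. It follows that, conditionally on $\Z_0$ and $x_0$,
\begin{equation}\label{eq:uncorr}
\text{the variables }\Lambda^i(x)\varphi(V^{i,x})\text{ are uncorrelated, with
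mean }\E\varphi(V')\text{ and second moment at most }e^{c^2\tau}.
\end{equation}
This holds whatever the feedback.

\medskip
\noindent{\em Proof of Theorem \ref{thm:main}(i).}
Take the whole cycle as the block, so that $w_i=1/N$ and $\rho_0=1$. Under $\Q$,
the mean of $e^q=e^{-\Sigma}/\rho_t(x_t)$ is one, by \eqref{eq:ft}. Hence
$q=\ln\bar\Lambda(X)+\zeta$ for the tagged particle. Jensen's inequality and
\eqref{eq:uncorr} give
\[
\E q\le\ln\E\bar\Lambda(X)=\ln\E\bar\Lambda(x)^2
\le\ln\Big(1+\frac{e^{c^2t}-1}N\Big).\qquad\blacksquare
\]

The next lemma says that the sensor noise of an unidentified particle is nearly
independent of its path and of all the records.

\begin{lemma}\label{lem:dec}
Let $\Psi(\Z_\tau,x,V)\in[0,1]$ depend on $V$ only through its increments on a
fixed finite grid, and be $L$-Lipschitz in them. Then
\[
\E[\Psi(\Z_\tau,X,V^J);\ w_J(X_0)\le\eta]\le\E\Psi(\Z_\tau,x,V')+o(1)
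\quad\text{as }\eta\to0 .
\]
The error depends only on $\eta$, the sensor, $\tau$, $L$ and the grid.
\end{lemma}

\begin{proof}
Partition the space of increments into sets $E_0,\dots,E_l$, where $E_0$ has
Gaussian measure at most $\delta$ and the others have diameter at most $\delta$.
Put
\[
M_j=\sum_iw_i(x_0)1_{\{w_i(x_0)\le\eta\}}\Lambda^i(x)1_{\{V^{i,x}\in E_j\}} .
\]
By \eqref{eq:tag}, the left side is at most $\sum_j\E[M_j\sup_{E_j}\Psi]$. By
\eqref{eq:uncorr}, $M_j$ has conditional mean at most $\Pb(V'\in E_j)$ and
conditional variance at most $\eta e^{c^2\tau}$. The left side is therefore at
most
\[
\E\Psi(\Z_\tau,x,V')+(L+1)\delta+(l+1)\sqrt{\eta e^{c^2\tau}} .
\]
Let $\eta\to0$, and then $\delta\to0$.
\end{proof}

\subsection{The cost of identification}

\begin{lemma}\label{lem:block}
In a block of length $\tau\ge1$, $\|(\Delta f)_+\|_2\le C\tau$. Suppose
$P_0(\lambda)\le P$ and $0<\epsilon<1$. For every sufficiently large integer
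$\tau$ there is $\eta\in(0,1)$ such that, for all $N$, policies and blocks,
\[
Y:=\Delta f+(1-\epsilon)(\lambda\Delta\ell-P\tau)_+\quad\text{satisfies}\quad
\E[Y_+;\ w_J(X_0)\le\eta]\le\epsilon\tau .
\]
\end{lemma}

\begin{proof}
{\em Step 1: second moments.} Put $u=\ln(\bar\pi_\tau/\rho_\tau)(X_\tau)$, so that
$\Delta f=u-\Sigma$. Under $\Q$, both $e^u$ and $e^{-\Sigma}$ have mean one. Also
$\E\bar\Lambda(x)^2\le e^{c^2\tau}$. By Cauchy--Schwarz, for the tagged particle
each of $u$ and $-\Sigma$ exceeds $c^2\tau+r$ with probability at most
$e^{-r/2}$. This proves the first assertion.

By \eqref{eq:tag}, $\pi^i_\tau(y)=N\rho_\tau(y)\Q_y(w_i\Lambda^i)$. Hence
\[
\Delta\ell=\ln\frac{\Q_{X_\tau}(w_J\Lambda^J)}{w_J(X_0)}-u,\qquad\E e^{-u}=1 .
\]
Let $g=g(x,Z^J)$ be a positive $\Q$-integrable function. Integrating against
\eqref{eq:tag} shows that
\[
\frac{\Q_{X_\tau}(w_J\Lambda^J)}{w_J(X_0)\Lambda^J(X)}\cdot
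\frac{g(X,Z^J)}{\Q_{X_\tau}(g)}
\]
has mean one. Thus
\begin{equation}\label{eq:dl}
\Delta\ell=\ln\Lambda^J(X)+\ln\frac{\Q_{X_\tau}(g)}{g(X,Z^J)}+\zeta+\zeta .
\end{equation}
The choice $g=1$, with \eqref{eq:loglam}, gives $\|Y_+\|_2\le C\tau$.

{\em Step 2: a sampled sensor.} Use the grid of mesh $1/\tau$, and let $[s]$ be
the last grid time not exceeding $s$. Let $g(x,z)$ be the likelihood $p(z|x)$
with $h(x_s)$ replaced by $h(x_{[s]})$. For $z=\int h(x)\ud s+V$, define
\[
\Phi(x,V)=\ln\frac{\Q_{x_\tau}(g(\cdot,z))}{\Q(g(\cdot,z))},\qquad
D(x)=\int_0^\tau|h(x_s)-h(x_{[s]})|^2\ud s .
\]
The function $\Phi$ depends only on the grid increments of $V$. It is
$2c$-Lipschitz in each of them, whatever $\Q$ is.

Along the true path, an exponential martingale gives
\begin{equation}\label{eq:pg}
\ln\frac{p(Z^J|X)}{g(X,Z^J)}=D(X)+\zeta .
\end{equation}
Also $\E[\Q(g(\cdot,Z^i))/p^i]=\E[g(x,Z^i)/p^i]=1$, since the last ratio is an
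exponential martingale for the ghost. Substituting in \eqref{eq:dl},
\[
\Delta\ell=\Phi(X,V^J)+D(X)+\zeta+\zeta+\zeta+\zeta .
\]
Consequently $Y\le\Psi(X,V^J)+e$, where $e\ge0$, $\E e\le4\lambda$, and
\[
\Psi:=u-\Sigma+(1-\epsilon)(\lambda\Phi+\lambda D-P\tau)_+ .
\]

{\em Step 3: the same functional in open loop.} Fix $\Z_\tau$, and evaluate
$\Psi$ at $(x,V')$. This is an open-loop experiment with record
$z=\int h(x)\ud s+V'$. Its information density $S$ satisfies
\[
\Phi-S=\ln\frac{\Q_{x_\tau}(g)}{\Q_{x_\tau}(p)}
+\ln\frac{\Q(p)\,g(x,z)}{\Q(g)\,p(z|x)}+\ln\frac{p(z|x)}{g(x,z)}
=\zeta+\zeta+(D+\zeta).
\]
Here the first two terms are treated by conditioning on $x_\tau$ and on $z$,
respectively, and the third as in \eqref{eq:pg}.

By \eqref{eq:fb}, $D\le Ca/\tau^2+D'$, with $D'\ge0$ and $\E D'\le C$.
Proposition~\ref{prop:open} and $P_0(\lambda)\le P$ now give
\[
(\lambda\Phi+\lambda D-P\tau)_+\le(1+C/\tau^2)\,a+e',\qquad
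e'\ge0,\quad\E e'=o(\tau).
\]
In this experiment $u=\zeta$, and $-\Sigma=-(1-\epsilon/2)a+2\zeta/\epsilon$ by
\eqref{eq:ft}. For large $\tau$, the total coefficient of $a$ in the resulting
bound on $\Psi$ is negative. Hence $\E\Psi_+(x,V')=o(\tau)$, uniformly in the
realized protocol.

{\em Step 4: transfer.} For $K>0$,
\[
Y_+\le\min(\Psi_+,K\tau)+e+(Y-K\tau)_+ .
\]
By Step 1, the last term has mean at most $C\tau/K$. Choose $K$ large and then
$\tau$ large. Finally, apply Lemma~\ref{lem:dec} to
$\min(\Psi_+,K\tau)/(K\tau)$ and choose $\eta$ small.
\end{proof}

\medskip
\noindent{\em Proof of Proposition \ref{prop:upper}.}
Fix $\epsilon$, and take $\tau,\eta$ from Lemma~\ref{lem:block}, with
$\tau\ge\epsilon^{-2}$. Put $B=\ln(1/\eta)$. By monotonicity of $G_N$ we may
assume $t=n\tau$. Write $f_k,\ell_k$ for the values at time $k\tau$. Call block
$k\in\{0,\dots,n-1\}$ {\em identified} if $\ell_k>\ln N-B$, that is, if
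$w_J>\eta$ at its start.

Let $H_1$ be the sum of $Y_+$ over the unidentified blocks. Let $H_2$ be the
maximum in Proposition~\ref{prop:fb} for the tagged particle, and let
$H_3=\max_k(\Delta f_k)_+$. Their sum $H$ satisfies
\[
\E H\le C\epsilon t+C\tau^2\sqrt n .
\]
If no block is identified, then $f_n\le H_1$. Otherwise, let $j$ and $l$ be the
first and last identified blocks. Split $H_1=H_1'+H_1''$ into the contributions
before and after $j$. Then
\begin{align*}
f_j&\le-(1-\epsilon)(\lambda\ell_j-Pj\tau)+H_1',\\
f_l-f_j&\le P(l-j)\tau+B+H_2,\\
f_n-f_l&\le H_3+H_1'' .
\end{align*}
The second line uses $|\ell_l-\ell_j|\le B$. In either case,
\[
f_n\le\big(Pt-(1-\epsilon)\lambda(\ln N-B)+B\big)_++H .
\]
Take expectations, let $t+\ln N\to\infty$, and then let $\epsilon\to0$.
\hfill$\blacksquare$

\section{Attaining the bound}\label{sec:lower}

Throughout this section $d\ge2$. The engine first runs a protocol that makes
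each particle's position identify its record. It then holds the particles in
narrow traps, and moves each trap according to the record assigned to it.

\subsection{Codes realized by traps}

Call a code {\em finite} if it has finitely many messages and finitely many
possible paths, and its velocity is constant between the times of a fixed grid.
We also require each velocity to be chosen at the preceding grid time, and the
paths to start and end at the origin.

\begin{lemma}\label{lem:finite}
For every $\epsilon>0$ there is a finite code, of some length $t_0$, with value
at least $(P-\epsilon)t_0$.
\end{lemma}

\begin{proof}
Start from a long code of nearly maximal value, and make three changes.

First, stop the path when its accumulated cost reaches a large constant. This
does not increase the expected cost.

Second, replace the path by its piecewise linear interpolation on a fine grid,
delayed by one step. As a functional of the message and record, the cost does
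not increase.

Third, approximate the initial point and the finitely many bounded velocities,
in probability under the reference measure. Use uniformly bounded finite-valued
functions of a finite partition of the message space and of the past record.

In each approximation the paths converge in probability under the reference
measure, so the Girsanov densities converge in $L^1$. The minimal mean square
errors in \eqref{eq:duncan} then converge. After the first change, the costs are
bounded and also pass to the limit. Finally, add segments from and to the origin,
at a total cost of at most $2d$.
\end{proof}

Consider finitely many traps $b$, with probabilities $p_b>0$. Suppose each has
finitely many possible piecewise linear paths, with velocities selected at grid
times using the records. Translate all paths of trap $b$ by a small vector $e_b$.

For $b\ne b'$, the differences of their untranslated paths lie in a finite union
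of segments. This is a null set, {\em because $d\ge2$}. So for almost every
choice of the $e_b$, the translated paths $\xi_b$ of distinct traps always remain
at least some distance $r>0$ apart. We may take $r<1/2$.

Let $\vartheta$ be a smooth cutoff, equal to one on the ball of radius $r/4$ and
supported in the ball of radius $r/2$. Use the potential
\begin{equation}\label{eq:traps}
U(t,x)=\sum_b\vartheta(x-\xi_b)
\Big[\frac\mu2|x-\xi_b|^2-\dot\xi_b\cdot(x-\xi_b)\Big].
\end{equation}

\begin{lemma}\label{lem:traps}
Let a particle start at $\xi_b(0)+\Xi_0$, where $b$ has law $(p_b)$ and $\Xi_0$
is an independent centered Gaussian vector of covariance $\mu^{-1}{\rm Id}$. Fix
the time horizon and let $\mu\to\infty$. Except on an event of exponentially
small probability, $X-\xi_b$ coincides with a stationary Ornstein--Uhlenbeck
process $\Xi$. Moreover,
\[
\E q=-\E\int|\dot\xi_b|^2\ud t+o(1).
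\]
\end{lemma}

\begin{proof}
Let $\ud\Xi=-\mu\Xi\,\ud t+\sqrt2\,\ud B$. Then $X-\xi_b=\Xi$ until $|\Xi|$
reaches $r/4$, which happens with probability exponentially small in $\mu$. The
integrand $\Delta U-|\nabla U|^2$ is $O(\mu^2)$ everywhere, so that event is
negligible. Thus
\[
\E q=\E\int\big(\mu d-|\mu\Xi-\dot\xi_b|^2\big)\ud t+o(1)
=-\E\int|\dot\xi_b|^2\ud t+2\E\int\mu\,\Xi\cdot\dot\xi_b\,\ud t+o(1).
\]
On each grid interval, $\dot\xi_b$ is bounded and determined at the start, while
$\int\mu\Xi\,\ud t=\sqrt2\Delta B-\Delta\Xi$. Hence the cross term is
$O(\mu^{-1/2})$.
\end{proof}

As a first application, take a finite code {\em without feedback}, of length
$t_0$. Repeat it $k$ times with independent messages, and use one trap for each
message sequence. This defines a protocol.

Let $\mu\to\infty$, and then let the shifts tend to zero. The final position
determines the trap with probability tending to one, and the joint law of trap
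and record converges in total variation to that of the code. Also
$\F(\rho_0)-\F(\rho_{kt_0})\to0$, so by \eqref{eq:ft} the action converges to the
cost of the code. Therefore
\begin{equation}\label{eq:P0low}
P_0(1)\ge(\text{value of the code})/t_0 .
\end{equation}

For example, move slowly to one of two points where $h$ differs, rest there for a
long time, and return slowly. The information tends to $\ln2$ and the cost to
zero. With Remark~\ref{rem:P01}, this gives $0<P_0(1)\le P$. Since $P_0$ is
convex and $P_0(0)=0$, the equation $P_0(\kappa)=P$ has a unique solution, and
\begin{equation}\label{eq:kappa}
1\le\kappa\le P/P_0(1).
\end{equation}

\subsection{The engine}

\begin{proposition}\label{prop:lower}
For each $\epsilon>0$ there is a constant $C_\epsilon$ with the following
property. Suppose a protocol of duration $s$ and action $\A$ satisfies
$\Pb(S\le\ln(N/\delta))\le\delta$, for some $\delta>0$. Then, for
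$t\ge s+C_\epsilon$,
\[
\boxed{G_N(t)/N\ge(P-\epsilon-C_\epsilon\delta)(t-s)-\A-C_\epsilon}
\]
\end{proposition}

\begin{proof}
Take the code of Lemma~\ref{lem:finite}. Repeat it with independent messages as
often as fits in time $t-s-7$. Let $\omega$ be the whole message sequence and
$p(\omega)$ its law. The value is at least $(P-\epsilon)(t-s)-C_\epsilon$. Both
$\ln(1/p(\omega))$ and the pathwise cost are at most $C_\epsilon(t-s)$. The cycle
has four stages.

{\em Stage 1: identification.} Steer the uniform density to the initial density
of the given protocol, and run that protocol. The particles are independent
during this stage. Let $\rho$ be the final density. Let $K$ be the law of the
record $z$ taken during the protocol, and $K_y$ its conditional law given the
final position $y$.

The map $y\mapsto K_y$ is Lipschitz in total variation. To see this, drive two
reversed paths by the same noise and apply Pinsker's inequality to the records.

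The sets $E_y=\{z:\ \ud K_y/\ud K>N/\delta\}$ satisfy
\[
K(E_y)\le\delta/N,\qquad\int K_y(E_y)\rho(y)\,\ud y\ge1-\delta .
\]
Partition the torus into small cells $\alpha$, of $\rho$-mass $p_\alpha$. Choose a
point $y_\alpha$ in each so that
$\sum_\alpha p_\alpha K_{y_\alpha}(E_{y_\alpha})\ge1-\delta$. The {\em owner}
$o(\alpha)$ is the first particle whose record lies in $E_{y_\alpha}$, or particle
$1$ if there is none.

{\em Stage 2: trapping.} Introduce traps $b=(\alpha,\omega)$, with
$p_b=p_\alpha p(\omega)$, located at $y_\alpha+e_b$. The small shifts $e_b$ are
chosen so that the paths in Stage 3 never meet. Let $\nu$ be the corresponding
atomic measure, and put $g=g_{1/(2\mu)}$.

Interpolate linearly from $\rho$ to $\nu*g*g_{\beta^2}$ in a short time $\beta$.
Then reverse the heat flow, in time $\beta$, to reach $\nu*g$. Choose $\beta$
small, then the cells and shifts small, and then $\mu$ large. By (a) and (b) in
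Section~\ref{sec:pre}, the action of this stage is at most $C$. Here we use
$\|\rho-\rho*g_{\beta^2}\|_\infty=O(\beta^2)$. By \eqref{eq:fb}, the mean square
displacement is at most $C\beta$.

For the analysis, assign particle $i$ a trap $b_i=(\alpha_i,\omega_i)$ by
sampling its component in the mixture $\nu*g$, given its position. The
hypothesis of Lemma~\ref{lem:traps} then holds exactly. The record $z^i$, the
position before Stage 2, and $b_i$ form a Markov chain. Since the displacement
is small and $K_y$ is Lipschitz, we can arrange that the law of $(b_i,z^i)$ is
within $\delta$ in total variation of
\begin{equation}\label{eq:ideal}
p_\alpha\,p(\omega)\,K_{y_\alpha}(\ud z).
\end{equation}
The other records are independent of $(b_i,z^i)$, and each has law $K$. Under
\eqref{eq:ideal}, the event $\{o(\alpha_i)=i\}$ is independent of $\omega_i$ and
has probability at least $1-2\delta$.

By \eqref{eq:ft}, the mean heat per particle in Stages 1 and 2 is at least
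\begin{equation}\label{eq:h1}
-\A-C-\F(\nu*g)=-\A-C-\E\ln p_{b_i}-\F(g)+o(1),
\end{equation}
where $o(1)$ refers to $\mu\to\infty$.

{\em Stage 3: feedback.} Apply the potential \eqref{eq:traps}. Up to its shift,
trap $(\alpha,\omega)$ moves from $y_\alpha$ to the origin in unit time. It then
follows the code with message $\omega$, driven by the new record increments of
particle $o(\alpha)$. By Lemma~\ref{lem:traps}, the mean heat is
\begin{equation}\label{eq:h2}
-\E\int|\dot\xi_{b_i}|^2\ud t+o(1).
\end{equation}

{\em Stage 4: expansion.} Steer $\bar\pi$ to the uniform density, ignoring
further measurements. The Fokker--Planck equation is linear, so the mean heat per
particle is at least $\E\F(\bar\pi)-C$.

To respect the definition of a policy, switch the potential off instead when
$1/\bar\pi$ or a derivative of $\bar\pi$ exceeds a prescribed constant. By
monotone convergence, the constants can be chosen so that the loss is
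arbitrarily small.

Let $p(\omega|Z)$ be the posterior of the code, and define
\[
\hat p(\omega|Z)=\tfrac12p(\omega|Z)+\tfrac12p(\omega),\qquad
\hat p_b=p_\alpha\,\hat p(\omega|Z^{o(\alpha)}),\qquad
\hat\rho=\sum_b\hat p_b\,g(\cdot-\xi_b),
\]
with $\xi_b$ taken at the end of Stage 3. Then $\hat\rho$ is a probability density
determined by the records, and $\ln\hat\rho\ge-C\mu$ for large $\mu$. Gibbs'
inequality and Lemma~\ref{lem:traps} give
\begin{equation}\label{eq:h3}
\E\F(\bar\pi)\ge\E\ln\hat\rho(X^J)\ge\E\ln\hat p_{b_J}+\F(g)-o(1).
\end{equation}

{\em Balance.} The terms $\F(g)$ cancel between \eqref{eq:h1} and \eqref{eq:h3}.
Including \eqref{eq:h2}, the work per particle is at least
\[
\E\Big[\ln\frac{\hat p(\omega_J|Z^{o(\alpha_J)})}{p(\omega_J)}
-\int|\dot\xi_{b_J}|^2\ud t\Big]-\A-C-o(1).
\]
The variable in brackets is bounded in absolute value by $C_\epsilon(t-s)$. So we
may use \eqref{eq:ideal}, and discard the event $o(\alpha_J)\ne J$, at a loss of
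$C_\epsilon\delta(t-s)$.

On the remaining event, the trap is driven by the record of the particle it
holds. By Girsanov's theorem, as $\mu\to\infty$ and the shifts tend to zero, the
law of the message and that record converges in total variation to that of the
code. Under that law, the bracket has mean at least the value of the code minus
$d+\ln2$.
\end{proof}

It remains to find protocols whose information density is concentrated.

\begin{lemma}\label{lem:conc}
Suppose $P_0$ is differentiable at $\lambda>0$, and put $r=P_0'(\lambda)$. There
are protocols of duration $s$ such that, as $s\to\infty$,
\[
S/s\to r\ \text{ in }L^1,\qquad\A/s\to\lambda r-P_0(\lambda).
\]
\end{lemma}

\begin{proof}
Choose protocols with $\lambda\I-\A=P_0(\lambda)s+o(s)$. The variable
$(\lambda S-a)/s-P_0(\lambda)$ has mean tending to zero. By
Proposition~\ref{prop:open}, so does its positive part. It therefore tends to
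zero in $L^1$. Applying the same proposition at $\lambda\pm\beta$, for
$0<\beta<\lambda$, gives
\[
\E\big(\pm\beta S/s-P_0(\lambda\pm\beta)+P_0(\lambda)\big)_+\to0 .
\]
Divide by $\beta$ and let $\beta\to0$.
\end{proof}

\medskip
\noindent{\em Proof of Theorem \ref{thm:main}(ii).}
The assertions about $P$ and $\kappa$ were proved with \eqref{eq:kappa}. The upper
bound is Proposition~\ref{prop:upper} with $\lambda=\kappa$.

For the lower bound, fix $\epsilon\in(0,\min(1,P/2))$. Choose a point
$\lambda\in(\kappa,\kappa+\epsilon)$ at which the convex function $P_0$ is
differentiable. Then $P_0(\lambda)\ge P$, and $r=P_0'(\lambda)\ge P/\lambda$. Put
\[
\delta=\epsilon/C_\epsilon,\qquad s=(1+\epsilon)\frac{\ln N}r+s_0 .
\]
If $s_0$ is large, independently of $N$, Lemma~\ref{lem:conc} provides a protocol
satisfying the hypothesis of Proposition~\ref{prop:lower}, with
$\A\le(\lambda r-P+\epsilon)s$. For $t\ge s+C_\epsilon$ we obtain
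\[
G_N(t)/N\ge Pt-\lambda rs-2\epsilon t-C_\epsilon
=Pt-(1+\epsilon)\lambda\ln N-2\epsilon t-O(1).
\]
For $t<s+C_\epsilon$, we have $Pt\le(1+\epsilon)\lambda\ln N+O(1)$, so the same
bound follows from $G_N\ge0$. The terms $O(1)$ do not depend on $N$ or $t$. Let
$t+\ln N\to\infty$, and then $\epsilon\to0$. \hfill$\blacksquare$

\section{Weak sensors and the circle}\label{sec:special}

For a weak sensor, the constants are explicit to leading order.

\begin{proposition}
Let $d\ge2$ and $h=h_0/\sigma$, with $h_0$ fixed, smooth and nonconstant. Let $R$
be the radius of the smallest ball containing $h_0(\T^d)$. As $\sigma\to\infty$,
\[
\boxed{P=(1+o(1))\frac{R^2}{2\sigma^2},\qquad\kappa\to1}
\]
\end{proposition}

\begin{remark}
In this limit, taken after $N\to\infty$, the ignition time is
$2\sigma^2\ln N/R^2$. The work lost by sharing the potential is, to leading
order, exactly the Gibbs term $k_BT\ln N!$.
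\end{remark}

\begin{proof}
Formula \eqref{eq:duncan} gives $P\le R^2/(2\sigma^2)$. The center of the smallest
ball is a convex combination of finitely many points of $h_0(\T^d)$ on its
boundary. Hence there is a finitely supported law on $\T^d$ under which $h_0$ has
total variance $R^2$.

Draw a point from this law. Move to it in time $\sigma$, rest there for time
$\sigma^{3/2}$, and return in time $\sigma$. The cost is $O(1/\sigma)$. The total
signal-to-noise ratio tends to zero, so by \eqref{eq:duncan} the information is
$(1+o(1))R^2\sigma^{-1/2}/2$. Now \eqref{eq:P0low} gives
$P_0(1)\ge(1-o(1))R^2/(2\sigma^2)$, and \eqref{eq:kappa} completes the proof.
\end{proof}

\medskip
\noindent{\em Proof of Theorem \ref{thm:main}(iii).}
Let $d=1$, and consider a protocol on $[0,t]$. Since $\bar B$ is independent of
$X_t$, we have $\I\le I(X_t;Z|\bar B)$. Given $\bar B$, the path is a function
$x^y$ of its endpoint $y$. Lifted to the line, these paths are increasing in $y$,
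and $x^{y+1}=x^y+1$.

Thus $y\mapsto\int_0^tx^y_s\,\ud s$ increases by $t$ over one turn. We can divide
the circle into $\lceil t\rceil$ arcs, within each of which
\[
\int_0^t|x^y_s-x^{y'}_s|^2\ud s\le\int_0^t|x^y_s-x^{y'}_s|\,\ud s\le1 .
\]
Within an arc, the relative entropy between the laws of the records is at most
$\frac12\|h'\|_\infty^2$. Hence
$\I\le\ln\lceil t\rceil+\frac12\|h'\|_\infty^2$, and $P_0(\lambda)=0$ for every
$\lambda$. Apply Proposition~\ref{prop:upper} with $\lambda>P\theta$.
\hfill$\blacksquare$

\section{Concluding remarks}\label{sec:end}

For particles that share a potential, acquired information is a poor guide to
available work. In a fixed time the total work stays bounded as the ensemble
grows. In two or more dimensions, the full single-particle power becomes
available at a sharp time proportional to $\ln N$, once the controller has paid
to match records to positions. The upper and lower bounds agree to leading order
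for every smooth nonconstant sensor.

Several questions remain. The constants $P$ and $\kappa$ are characterized
variationally, and we have evaluated them only for weak sensors. We do not know
whether $\kappa>1$ at every finite noise level. The width of the transition is
also undetermined, as is the growth of the work on the circle. Finally, the
engine constructed here uses many narrow traps, with forces that are not bounded
uniformly in $N$. The upper bounds apply to any more restricted controller, and
it would be of interest to determine the optimum under a prescribed limit on
force or spatial resolution.

\end{document}
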